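\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{Spectrum Contracts Without Monotonicity: An Efficient Approximation Scheme For A Seller With Limited Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a license holder who sells randomly available spectrum through a posted set of contracts. For many buyer types with private channel conditions, Sheng and Liu found the optimal set under three assumptions: binary channels, unlimited bandwidth, and a monotonicity condition on the types. We give an approximation scheme that needs none of them. There are finitely many types with a known number of buyers of each, every buyer takes at most one contract, and the seller resolves ties. For arbitrary finite-state channels, a convex piecewise linear cost, and hard limits on both total bandwidth and the number of contracts, the scheme earns a fraction $1-\eta$ of the optimal profit in time $2^{O(\eta^{-7})}$ times a fixed polynomial. Both limits and all incentive constraints hold exactly. The result applies to any nonlinear pricing problem in which each buyer's value net of cost is piecewise linear and single-peaked in the quantity, with no single-crossing assumption. We also show that exact optimization is NP-hard for binary channels, and that three-state channels rule out a fully polynomial scheme unless P${}={}$NP.
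\end{abstract}

\section{Introduction}

A secondary spectrum market allows a license holder to earn something from capacity that its own users leave idle. What it sells is unreliable, and buyers differ in their traffic, in the loss they can tolerate, and in the channel they experience. Sheng and Liu \cite{SL} proposed that the seller post a set of contracts, each a quantity and a price, and that a buyer value a contract by the guaranteed service it lets him do without.

With private channel conditions and more than two types, their algorithm is proved optimal under a \emph{monotonicity condition}: a buyer with a better channel also has use for more bandwidth. This can easily fail, since a buyer's traffic need not be related to his channel. They also take the channel to be either fully available or unavailable, and the seller to have enough bandwidth for everyone. They mention richer channels, and a seller with limited bandwidth who cannot observe types, as extensions. This paper treats the problem with all three restrictions removed.

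Two difficulties arise. First, the types are no longer ordered, so the single-crossing methods of nonlinear pricing \cite{MR,MaR} do not apply. Second, a bandwidth limit makes prices hard to round: an arbitrarily small discount can attract a crowd of new buyers and exhaust the supply.

The closest earlier result is due to Chawla, Rezvan, Teng and Tzamos \cite{CRTT}. They give a polynomial-time approximation scheme for pricing totally ordered items, and prove that problem strongly NP-hard. It has no production cost and no supply limit, and the degree of their polynomial grows with the accuracy. Devanur, Haghpanah and Psomas \cite{DHP} study the valuations that binary channels induce. They compute optimal prices, with unlimited supply, under a concavity assumption on the revenue curves. With a supply limit, our problem is known as envy-free bundle pricing in multi-unit markets. Logarithmic approximation factors are known there for unrestricted valuations \cite{MSZ,FMT}. We know of no earlier approximation scheme for that problem covering all increasing concave valuations.

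We prove the following.
\begin{enumerate}
\item For finitely many types with single-peaked, piecewise linear net valuations, and with ties resolved by the seller, there is an efficient polynomial-time approximation scheme (EPTAS) that respects hard limits on bandwidth and on the number of contracts (Theorem \ref{thm:main}). Here ``efficient'' means that the degree of the polynomial does not depend on the accuracy. This covers every finite-state channel.
\item In the original binary-channel model of \cite{SL}, without the monotonicity condition, exact optimization is NP-hard (Theorem \ref{thm:binary}).
\item With three channel states, no scheme runs in time polynomial in both the input length and $1/\eta$, unless P${}={}$NP (Theorem \ref{thm:three}).
\end{enumerate}

Several ingredients are borrowed. Repairing approximate incentives by a discount and a matching follows \cite{HKM,DW}, and matchings with reserve prices appear in \cite{G}. Separating prices into scales follows \cite{CRTT} and the shifting method of \cite{HM}. We also use the linear grouping of \cite{FL}. The main new steps are Lemmas \ref{lem:cells} and \ref{lem:complete}. They show that a buyer needs only a coarse description of each nearby contract, out of polylogarithmically many, even when most interested buyers go unserved.

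Section \ref{sec:model} gives the model, and Section \ref{sec:repair} shows how to repair approximate incentives. Section \ref{sec:general} contains the algorithm and Section \ref{sec:hard} the lower bounds. Section \ref{sec:discussion} treats two variants.

\section{Model and Assumptions}\label{sec:model}

As in \cite{SL}, a buyer has traffic $q$ and tolerates an expected loss $\epsilon$, where $0\le\epsilon\le q$. Buying $x$ units of secondary bandwidth delivers $xB$ units, where $B$ is the random state of his channel. We allow any nonnegative $B$ with finite support. He covers the rest with $y\ge0$ units of guaranteed service at unit price, subject to $E[(q-y-xB)^+]\le\epsilon$. If $y(x)$ is the least feasible $y$, his \emph{valuation} is the saving $v(x)=y(0)-y(x)$.

\begin{lemma}\label{lem:value}
With $s$ ranging over the support of $B$,
\[
v(x)=\min\Big\{q-\epsilon,\ \min_s\Big(xE[B\mid B\le s]+\epsilon\,\frac{\Pr(B>s)}{\Pr(B\le s)}\Big)\Big\}.
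\]
In particular $v$ is concave and piecewise linear.
\end{lemma}
\begin{proof}
The expected loss is the largest of $0$ and the numbers $E[(q-y-xB)\mathbf 1_{B\le s}]$. Require each to be at most $\epsilon$, solve for $y\ge0$, and use $y(0)=q-\epsilon$.
\end{proof}

For $B\in\{0,1\}$ with $\Pr(B=1)=b\in(0,1)$, this gives $v(x)=b\min(x,d)$, where $d=\min\{(q-\epsilon)/b,\epsilon/(1-b)\}$. The monotonicity condition asks that $d$ be nondecreasing in $b$ across types.

There are $K$ types, with $n_i$ buyers of type $i$ and $N=\sum_i n_i$. The seller knows these numbers but must offer everyone the same contracts. It has total bandwidth $X$ and may post at most $M\ge1$ contracts. Each has a quantity in $[0,\bar x]$, where $\bar x\le X$.

Selling quantity $x$ to a buyer costs the seller $c(x)$, with $c(0)=0$. We write a contract as $(x,m)$, where the \emph{margin} $m$ is the payment minus $c(x)$. A buyer of type $i$ then has utility $w_i(x)-m$, where $w_i=v_i-c$ is his \emph{net valuation}. Buying nothing gives utility $0$.

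\begin{definition}
An \emph{outcome} is a set of contracts together with a utility-maximizing choice, of one contract or none, for each buyer. It is \emph{feasible} if it has at most $M$ contracts and the quantities sold sum to at most $X$. Its profit is the sum of the margins paid. The largest profit of a feasible outcome is $\OPT$.
\end{definition}

Thus an indifferent buyer follows the seller's recommendation, which may differ between buyers of one type. If $X\ge N\bar x$ we say that bandwidth is \emph{unlimited}. The problem is then the expected-profit problem of \cite{SL}, with type probabilities $n_i/N$.

From now on we assume only that each $w_i$ is continuous, piecewise linear, zero at $0$, and \emph{single-peaked}: nondecreasing up to some point and nonincreasing after it. By Lemma \ref{lem:value}, this holds whenever $c$ is convex and piecewise linear. All data are rational and written in binary, except that $M$ is written in unary. Let $S$ be the input length.

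Let $W=\max_{i,x}w_i(x)$, and assume $W>0$, since otherwise $\OPT=0$. For integers $s\ge1$ we have
\begin{equation}\label{eq:single}
\OPT\ge s\,w_i(x)\qquad\text{whenever } s\le n_i \text{ and } sx\le X.
\end{equation}
To see this, offer only quantity $x$, at the $s$-th highest net value among all buyers, and sell to the top $s$. In particular $W\le\OPT\le NW$.

Throughout, $1/\eta\ge30$ is an integer, $\rho=1+\eta^2$, and $\tau=\eta W/N$.

\section{Approximately acceptable contracts}\label{sec:repair}

We first identify a weak form of the incentive constraints that is enough for the seller. A \emph{sale} consists of a buyer, a quantity $x$ and a price $p>0$. Prices are measured net of cost, like margins.

\begin{definition}\label{def:prov}
A \emph{provisional outcome} is a set of sales, divided into ordered \emph{bands}, with the following properties.
\begin{enumerate}
\item The quantities sum to at most $X$ and take at most $M$ distinct values.
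\item Each buyer appears at most once per band. Every price is at most $\eta^2$ times every price in a higher band.
\item For every sale $(x,p)$ to a buyer of type $i$, the number $w_i(x)-p+3\eta^2p$ is at least each of the following: $0$; $w_i(x')$ for every sale $(x',p')$ in a lower band; and $w_i(x')-\rho p'$ for every sale $(x',p')$ in the same band.
\end{enumerate}
Its \emph{revenue} is the sum of its prices.
\end{definition}

Nothing is required of unserved buyers, and a served buyer may strongly prefer a sale in a higher band.

\begin{lemma}\label{lem:repair}
From a provisional outcome of revenue $V$ one can compute, in polynomial time, a feasible outcome of profit at least $(1-6\eta)V$. It makes a subset of the same sales, possibly to other buyers, each at a margin at least $1-\eta$ times its provisional price.
\end{lemma}
\begin{proof}
For each type $i$, keep its $n_i$ most expensive sales (or all, if there are fewer) and give them to distinct buyers. This keeps at least as much revenue as retaining the top sale of each buyer. By property 2, the remaining revenue is $V'\ge(1-\eta^2)V$.

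Regard each remaining sale $j$ as an object, and call its buyer its owner. Take a maximum-weight matching between all $N$ buyers and the objects, with weights $w_i(x_j)-(1-\eta)p_j$. Linear programming duality gives surcharges $a_j\ge0$, zero on unmatched objects, such that every buyer's assignment maximizes his utility at the margins $(1-\eta)p_j+a_j$. When identical buyers and objects are listed with multiplicities, this is an integral transportation problem, so it is solvable in polynomial time.

Post the matched objects at these margins. Two matched objects of equal quantity must have equal margins, so the outcome is feasible. It remains to bound the total price of the unmatched objects.

Put $\phi_j=\eta p_j-a_j$. The owner of $j$, of type $i$, now has utility at least $w_i(x_j)-p_j+\phi_j$. Comparing with property 3 gives
\begin{align*}
\phi_j&\le\phi_{j'}+3\eta^2p_j+\eta^2p_{j'} &&\text{if he receives $j'$ in the same band},\\
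\phi_j&\le3\eta^2p_j &&\text{if he receives nothing, or an object in a lower band}.
\end{align*}
Start at an unmatched object $j_0$, so that $\phi_{j_0}=\eta p_{j_0}$. Move repeatedly to the object received by the current object's owner, as long as that object is in the same band. Each object has at most one recipient and $j_0$ has none, so these chains are finite and disjoint.

If the last owner receives an object $j'$ in a higher band, then $p_{j_0}\le\eta^2p_{j'}$, and different chains give different $j'$. Otherwise, adding the displayed inequalities shows that $p_{j_0}$ is at most $4\eta$ times the total price on the chain. The unmatched objects therefore have total price at most $(4\eta+\eta^2)V'$. The profit is at least $(1-\eta)(1-4\eta-\eta^2)V'\ge(1-6\eta)V$.
\end{proof}

Our first use of this lemma is to make the set of quantities finite.

\begin{lemma}\label{lem:grid}
In time polynomial in $S$ and $1/\eta$, one can construct a set $\mathcal G$ of quantities with the following property. Some feasible outcome has its quantities in $\mathcal G$, its margins in $[\tau/2,W]$, and profit at least $(1-8\eta)\OPT$.
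\end{lemma}
\begin{proof}
Let $\delta_0=\eta^3/(KM)$. Put $0$, $\bar x$ and a peak of each $w_i$ into $\mathcal G$. On each side of each peak, add one point for every value $\tau(1+\delta_0)^k$, $k\ge0$, that $w_i$ attains on that side. On the closed interval between consecutive points of $\mathcal G$, each $w_i$ is then either at most $\tau$, or positive and constant up to a factor $1+\delta_0$.

Take an optimal outcome, with its margins as prices. Discard the sales with $p\le\tau$, which loses at most $\eta W\le\eta\OPT$. Discard also those with $p<\eta w_i(x)/(KM)$. There are at most $KM$ pairs of a type and a contract, so by (\ref{eq:single}) this loses at most $\eta\OPT$.

Round each remaining quantity $x$ down to $\tilde x\in\mathcal G$. Consider a remaining sale $(x,p)$ to type $i$, with utility $U=w_i(x)-p\ge0$, and any remaining sale $(x',p')$. We have $\delta_0w_i(x)\le\eta^2p$, $w_i(x')\le U+p'$ and $p,p'>\tau$. Hence
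\[
w_i(\tilde x)-p\ge U-\eta^2p,\qquad
w_i(\tilde x')\le(1+\delta_0)(U+p')\le U+\eta^2p+\rho p'.
\]
The rounded sales thus form a provisional outcome with one band. Apply Lemma \ref{lem:repair}, and note that no buyer pays a margin above $W$.
\end{proof}

\section{General channel condition and limited bandwidth}\label{sec:general}

\begin{theorem}\label{thm:main}
For single-peaked, piecewise linear net valuations as in Section \ref{sec:model}, and any limits $X$ and $M$, a deterministic algorithm finds a feasible outcome of profit at least $(1-\eta)\OPT$ in time $2^{O(\eta^{-7})}S^{O(1)}$.
\end{theorem}

We prove the ratio $1-24\eta$, and the theorem follows by rescaling $\eta$. We will define a class of solutions called plans, show that some plan is nearly optimal, and then search the class by dynamic programming.

The elements of $\mathcal G$ are called \emph{positions}, and $\pi_i\in\mathcal G$ is a peak of $w_i$. By trying the values $W,2W,4W,\dots$, we may assume that we know a number $\Omega\in[\OPT,2\OPT]$.

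\subsection{Bands, markets and plans}

\emph{Bands.} A \emph{level} is an integer power of $\rho$. Let $k_0$ be the least integer with $\rho^{k_0}\ge\eta^{-2}$, and let $L=k_0/\eta$. For a shift $j_0\in\{0,\dots,L-1\}$, put $f_\beta=\rho^{j_0+\beta L}$. Band $\beta$ is the interval $[f_\beta,f_{\beta+1})$. We use only the polynomially many bands that meet $[\tau/2,W]$. When the band is understood, write
\[
f=f_\beta,\qquad F=f_{\beta+1},\qquad P=F/\eta^2 .
\]
The lowest $k_0$ levels of a band are \emph{closed} and the others are \emph{open}. An open level $p$ satisfies $f\le\eta^2p$.

Each open level has $\eta^{-2}$ labels, called \emph{colors}. We write $p_\kappa$ for the level of color $\kappa$. A band has at most $D=L/\eta^2$ colors.

The \emph{thresholds} of the band are the numbers $p-f$ and $\rho p+kf$, for open levels $p$ and integers $0\le k\le P/f+1$. There are at most $\Theta=L(\rho^L/\eta^2+3)$ of them.

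\emph{Lots.} Within a band, buyers are handled in \emph{lots} of
\[
u=\max\{1,\lfloor\eta\Omega/(KMF)\rfloor\}
\]
buyers of the same type. Type $i$ has $\lfloor\min(n_i,\Omega/f)/u\rfloor$ lots. Since $u\ge\eta\Omega/(2KMF)$, a band has at most $R=2K^2M\rho^L/\eta$ lots. Set
\[
h=\lceil\log_2(|\mathcal G|+R)\rceil+1,\qquad \delta=\frac{\eta}{28hD\Theta\rho^L}.
\]

\emph{Markets.} A \emph{market} is a triple $(\beta,a,e)$ with $a<e$ in $\mathcal G\cup\{\pm\infty\}$. It represents the design of band $\beta$ between two consecutive cheaper contracts. It contains the positions in $(a,e)$, and the band-$\beta$ lots of the types with $a<\pi_i<e$. The \emph{gain} of such a lot is
\[
g(x)=w_i(x)-\max\{0,w_i(a),w_i(e)\},\qquad w_i(\pm\infty)=0.
\]
By single-peakedness, $g\le0$ outside $(a,e)$.

List the positions of the market in increasing order, and insert each lot of type $i$ after $\pi_i$ and before the next position. A lot's gain is then nondecreasing as we approach the lot from either side. Build a balanced binary tree whose leaves are this list. We identify a node with its set of leaves. Each leaf lies in at most $h$ nodes.

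\emph{Cells.} For a node $J$, a threshold $\theta$, and a position $x$ of the market outside $J$, let $\Phi_{J,\theta}(x)$ be the number of lots in $J$ with $g(x)\ge\theta$. Round these numbers down to powers of $1+\delta$, leaving zero unchanged. A \emph{cell} of $J$ is a maximal set of positions, all on the same side of $J$, on which every one of these rounded functions is constant.

Each $\Phi_{J,\theta}$ is monotone on each side of $J$. Hence cells are intervals, and a node has $O(\Theta\delta^{-1}\log R)$ of them.

Now suppose each color $\kappa$ is given a set $Y_\kappa$ of positions of the market. For each $\kappa$, a lot \emph{sees} the nearest element of $Y_\kappa$ on its left and the nearest on its right, if they exist. The maximum of its gain over $Y_\kappa$ is attained at one of these.

If a lot sees $y$, let $J$ be the largest node that contains the lot but not $y$. The lot's \emph{view} of $y$ is the cell of $J$ containing $y$. Let $\lo(y)$ and $\hi(y)$ be the minimum and maximum of its gain on that cell. The lot is \emph{eligible} for $\kappa$ if it sees some $y$ in color $\kappa$ with
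\begin{equation}\label{eq:elig}
\lo(y)-p_\kappa+3\eta^2p_\kappa\ \ge\ \max\Big\{0,\ \max_{\kappa',y'}\big(\hi(y')-\rho p_{\kappa'}\big)\Big\},
\end{equation}
where $y'$ ranges over the positions it sees in color $\kappa'$. Eligibility depends only on the views.

\begin{definition}
A \emph{plan} for the market $(\beta,a,e)$ consists of
\begin{itemize}
\item a set $Y$ of \emph{occupied} positions in $(a,e)$, and subsets $Y_\kappa\subseteq Y$, which may overlap and need not cover $Y$;
\item an assignment of some of the lots, each to one color for which it is eligible;
\item unless $\beta$ is the last band, a plan for $(\beta+1,y,y')$ for all consecutive $y<y'$ in $Y\cup\{a,e\}$.
\end{itemize}
A \emph{full plan} is a plan for the lowest band with $(a,e)=(-\infty,\infty)$.
\end{definition}

Count the lots assigned to $\kappa$ by adding up the tree, rounding each nonzero sum down to a power of $1+\delta$. The \emph{quota} $s_\kappa$ is the ceiling of the count at the root. It is at most the true number of lots, and at least $(1+\delta)^{-h}\ge1-\eta$ times that number.

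The \emph{size}, \emph{bandwidth} and \emph{revenue} of a plan are the respective sums, over all its markets, of
\[
|Y|,\qquad \sum_{\kappa:\,s_\kappa>0} us_\kappa\max Y_\kappa,\qquad \sum_\kappa us_\kappa p_\kappa .
\]

\begin{lemma}\label{lem:sound}
A full plan of size at most $M$ and bandwidth at most $X$ yields a provisional outcome of the same revenue.
\end{lemma}
\begin{proof}
In each market, take $s_\kappa$ of the lots assigned to $\kappa$. Sell to each of their buyers, at price $p_\kappa$, the position $y$ in (\ref{eq:elig}). Property 1 of Definition \ref{def:prov} is immediate. Property 2 holds because a type belongs to at most one market per band, and only open levels are used.

For property 3, sales in lower bands, and sales in other markets of the same band, lie outside $(a,e)$, where $g\le0$. These sales and the option of buying nothing are covered by the $0$ in (\ref{eq:elig}). A sale of color $\kappa'$ in the same market has gain at most $\hi(y')$ for some $y'$ seen in that color, so it is covered too.
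\end{proof}

\subsection{A nearly optimal plan}

Call a lot \emph{$(\kappa,\theta)$-unresolved} if it sees some $y$ in color $\kappa$ with $\lo(y)<\theta\le\hi(y)$. The next lemma says that coarse views rarely matter.

\begin{lemma}\label{lem:cells}
Fix a market, a color $\kappa$ and a threshold $\theta$. Let $E$ be the set of lots with $g(y)\ge\theta$ for some $y\in Y_\kappa$. At most $2h\delta|E|$ lots are $(\kappa,\theta)$-unresolved.
\end{lemma}
\begin{proof}
Fix a node $J$ and a side. All lots that view a position of $Y_\kappa$ on that side through a cell of $J$ see the same position $y$, the one nearest to $J$.

As $x$ ranges over the cell of $y$, the sets of lots in $J$ with $g(x)\ge\theta$ are nested. Their sizes are all zero, or within a factor $1+\delta$ of one another. A lot that is unresolved through this view lies in the largest set but not in the smallest. So there are at most $\delta\Phi_{J,\theta}(y)\le\delta|E\cap J|$ such lots. Sum over both sides and all nodes.
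\end{proof}

Under a bandwidth limit, $E$ may be far larger than the set of lots served, so this bound alone is not enough. We will show that this can only happen at the threshold just below the price. In that case the extra lots are nearly indifferent, and they can replace the lots that are lost.

\begin{lemma}\label{lem:complete}
For some shift $j_0$, there is a full plan of size at most $M$, bandwidth at most $X$, and revenue at least $(1-16\eta)\OPT$.
\end{lemma}
\begin{proof}
Call the outcome of Lemma \ref{lem:grid} the \emph{reference outcome}. Every one of its contracts is sold, so their positions are distinct. Let $m(y)$ be the margin at $y$, and let $p(y)$ be the level with $p(y)\le m(y)<\rho p(y)$.

In band $\beta$, occupy all positions whose margin lies in that band. This determines the markets and gives size at most $M$. Positions stay occupied even if their sales are discarded below.

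A buyer who purchases $y$ in market $(\beta,a,e)$ has his peak in $(a,e)$, since otherwise $a$ or $e$ would be at least as valuable and cheaper. Lower bands have margins below $f$. The optimality of his choice therefore gives
\begin{equation}\label{eq:ref}
g(y)-p(y)\ \ge\ \max\{-f,\ g(y')-\rho p(y')\}\qquad\text{for every $y'$ in band $\beta$}.
\end{equation}

\emph{1) Discarding sales.} Valuing each sale at $p(y)$ loses at most $\eta^2\OPT$. Each level is closed for a fraction $\eta$ of the shifts. So for some shift, discarding the sales at closed levels loses at most $\eta\OPT$.

Next discard the sales with $g(y)\ge P$. If these sales alone are repriced, each at the number $P$ of its band, they form a provisional outcome. Indeed, $g(y)\ge P$ handles the lower bands and the option of buying nothing. Within the band, $w_i(y')\le w_i(y)+F$ gives $w_i(y')-\rho P\le w_i(y)-P$. By Lemma \ref{lem:repair}, the new prices total at most $2\OPT$. The original prices thus total at most $2\eta^2\OPT$.

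Finally, for each type and contract, round the number of sales down to a whole number of lots. Enough lots exist, since band $\beta$ has at most $\Omega/f$ sales. Nothing is lost when $u=1$. Otherwise each of the at most $KM$ pairs loses at most $uF\le\eta\Omega/(KM)$, for a total of at most $2\eta\OPT$.

\emph{2) Choosing the colors.} Fix a market and an open level. Sort the $\ell$ lots buying at that level by increasing quantity.
\begin{itemize}
\item If $\ell\le\eta^{-2}$, make each lot a \emph{group}.
\item Otherwise, cut off $1/\eta$ consecutive blocks of $\lfloor\eta\ell\rfloor$ lots, and take all but the last block as groups. They contain at least $(1/\eta-1)(\eta\ell-1)\ge(1-2\eta)\ell$ lots.
\end{itemize}
Give each group its own color $\kappa$ of that level, and let $Y_\kappa$ be the set of positions the group buys. This step loses at most $2\eta\OPT$.

In the second case, $\max Y_\kappa$ is at most every quantity in the next block. In both cases, then, the plan has bandwidth at most $X$ as long as no color is assigned more lots than its group has.

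\emph{3) Counting lots.} Call a lot \emph{engaged} if it belongs to a group, or if $g(y)\ge\rho p_\kappa$ for some $\kappa$ and $y\in Y_\kappa$. In the latter case, every buyer of its type strictly prefers $y$ to all lower bands and to buying nothing. All these buyers therefore pay at least $f$ in the reference outcome.

Let $\nu$ be the number of engaged lots in a market, and let $N_\beta$ be the number of buyers paying at least $f_\beta$ in the reference outcome. The sum of $u\nu$ over the markets of band $\beta$ is at most $N_\beta$. Since $f_{\beta+1}\ge2f_\beta$,
\begin{equation}\label{eq:engaged}
\sum_{\text{markets}}Fu\nu\ \le\ \rho^L\sum_\beta f_\beta N_\beta\ \le\ 2\rho^L\,\OPT .
\end{equation}

Put $\zeta=2h\delta$. Call a lot \emph{bad} if it is $(\kappa,\theta)$-unresolved for some $\kappa$ and some threshold $\theta\ge\rho p_\kappa$. For these thresholds, the set $E$ of Lemma \ref{lem:cells} consists of engaged lots. A market thus has at most $D\Theta\zeta\nu\le\nu$ bad lots.

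Call a lot \emph{$\kappa$-unsure} if it is $(\kappa,p_\kappa-f)$-unresolved. There are at most $\zeta|E_\kappa|$ of these, where $E_\kappa$ is the set of lots with gain at least $p_\kappa-f$ somewhere on $Y_\kappa$.

\emph{4) Eligibility.} Take a lot that is neither bad nor $\kappa$-unsure, and write $p=p_\kappa$. We claim that it is eligible for $\kappa$ in each of two cases.

(a) The lot belongs to the group of $\kappa$. Let $y$ be the position it buys, and let $y'$ be any position it sees, in a color of level $p'$. By (\ref{eq:ref}) and part 1, $g(y')-\rho p'<P$. Since the lot is not bad, the choice of thresholds implies that either $\hi(y')<\rho p'$ or $\hi(y')-\lo(y')<f$. By (\ref{eq:ref}), the right side of (\ref{eq:elig}) is then at most $g(y)-p+f$.

The lot sees some $y^*$ in color $\kappa$ with $g(y^*)\ge g(y)\ge p-f$. If $g(y^*)\ge\rho p$, then $\lo(y^*)\ge g(y)-f$. Otherwise, since the lot is not $\kappa$-unsure, $\lo(y^*)\ge p-f\ge g(y)-\eta^2p-f$. As $f\le\eta^2p$, inequality (\ref{eq:elig}) holds at $y^*$ in both cases.

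(b) The lot belongs to $E_\kappa$ and is not engaged. Being neither engaged nor bad, it has $\hi(y')<\rho p_{\kappa'}$ in every view, so the right side of (\ref{eq:elig}) is $0$. It sees some $y^*$ in color $\kappa$ with $g(y^*)\ge p-f$. Hence $\lo(y^*)\ge p-f$, and (\ref{eq:elig}) holds.

\emph{5) Assigning the lots.} If $|E_\kappa|\le6\nu$, assign to $\kappa$ those lots of its group that are neither bad nor $\kappa$-unsure. Over all such colors in the market, at most $(D\Theta+6D)\zeta\nu\le7D\Theta\zeta\nu$ lots are lost.

If $|E_\kappa|>6\nu$, then at least $(1-\zeta)|E_\kappa|-2\nu\ge\nu$ lots are eligible for $\kappa$ under case (b). All groups together contain at most $\nu$ lots. We can therefore treat these colors in turn, giving each as many unused lots from case (b) as its group has members. These lots are not engaged, so they belong to no group.

By (\ref{eq:engaged}), the lost lots are worth at most $14D\Theta\zeta\rho^L\OPT=\eta\OPT$. Passing from the numbers assigned to the quotas loses at most another $\eta\OPT$. The total loss from the reference outcome is at most $(7\eta+3\eta^2)\OPT\le8\eta\OPT$.
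\end{proof}

\subsection{Computing the plan}

\begin{lemma}\label{lem:dp}
For the given $\Omega$ and any shift, one can find in time $2^{O(\eta^{-7})}S^{O(1)}$ a full plan of size at most $M$ and bandwidth at most $X$ whose revenue is at least $\min(V^*,\Omega)-\eta\Omega$. Here $V^*$ is the largest revenue of such a plan.
\end{lemma}
\begin{proof}
Round the revenue of each market down to a multiple of $\eta\Omega/M$, and cap totals at $\Omega$. At most $M$ markets of a plan have an occupied position, so rounding loses at most $\eta\Omega$. Working from the last band to the first, we compute for every market, size and rounded revenue the least bandwidth of a plan.

Fix a market. Enumerate the rounded root counts of all colors, which fixes the quotas. For each choice we run a dynamic program on the tree. The state of a node $J$ specifies, for each color $\kappa$:
\begin{enumerate}
\item A left and a right \emph{view}. The left view is ``none'' if $Y_\kappa$ has no element to the left of $J$. Otherwise let $y$ be the nearest such element, and let $J'$ be the largest node containing $J$ but not $y$. The view is the cell of $J'$ containing $y$. The right view is symmetric.
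\item A \emph{requirement}: either that $Y_\kappa\cap J$ be empty, or that it be nonempty with its first and last elements in two given intervals.
\item The rounded count of the lots in $J$ assigned to $\kappa$.
\end{enumerate}
The state also specifies the first and last occupied positions in $J$, if any, and a size and a rounded revenue. These two totals include the higher-band plans between occupied positions of $J$. The table stores the least bandwidth charged within $J$, including that of those plans.

At a position leaf $y$, choose whether $y$ is occupied and which colors it carries, subject to the requirements. Charge $us_\kappa y$ for each carried color whose right view is ``none''. In total this charges exactly $us_\kappa\max Y_\kappa$. At a lot leaf, all requirements must be ``empty''. Its views determine (\ref{eq:elig}), and we choose one eligible color or none.

Let $J$ have left child $J_1$ and right child $J_2$. For each color, choose which children meet $Y_\kappa$, consistently with the requirement of $J$. Pass the interval for the first element to the first such child, and the interval for the last element to the last such child. Other intervals start unrestricted.

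The left view of $J_1$ is that of $J$. If $J_1$ does not meet $Y_\kappa$, the left view of $J_2$ is also that of $J$. Otherwise choose for it a cell of $J_2$, and intersect with that cell the interval required for the last element in $J_1$. Right views are handled symmetrically.

Counts are added and rounded, and sizes, revenues and bandwidths are added. If both children have occupied positions, we also add an entry for the band-$(\beta+1)$ market between the last of $J_1$ and the first of $J_2$.

At the root, all views are ``none'', the intervals are unrestricted, and the counts must be the enumerated ones. Add the market's own rounded revenue. Add also entries for the two end markets, or for $(\beta+1,a,e)$ if $Y$ is empty. In the last band there are no such entries to add.

The requirements force every chosen view to be the true one, so each solution of the recurrence is a plan. Conversely, every plan gives a solution by choosing its true views.

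It remains to count the states. A view is a cell of one of at most $h$ nodes. A required interval is an intersection of cells of siblings of the nodes containing $J$, and there are at most $h$ such siblings. A nonempty intersection of intervals equals the intersection of two of them. Since $L=O(\eta^{-3}\log(1/\eta))$ and $\rho^L=\eta^{-O(1/\eta)}$, each color has
\[
\big(h\Theta\delta^{-1}\log R\big)^{O(1)}=\eta^{-O(1/\eta)}(\log S)^{O(1)}
\]
possible entries. The running time is therefore $\eta^{-O(D/\eta)}(\log S)^{O(D)}S^{O(1)}$. The claim follows from $(\ln S)^k\le k!\,S$ and $D=O(\eta^{-5}\log(1/\eta))$.
\end{proof}

The complete algorithm has four steps.
\begin{description}
\item[Step 1.] Construct the grid $\mathcal G$.
\item[Step 2.] For each $\Omega=2^kW\le2NW$, $k\ge0$, and each shift $j_0$, compute a plan by Lemma \ref{lem:dp}.
\item[Step 3.] Convert each plan into a feasible outcome by Lemmas \ref{lem:sound} and \ref{lem:repair}.
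\item[Step 4.] Return the most profitable of these outcomes.
\end{description}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\Omega\in[\OPT,2\OPT]$ and the shift of Lemma \ref{lem:complete}, Step 2 finds a plan of revenue at least $(1-18\eta)\OPT$. Step 3 turns it into a profit of at least $(1-24\eta)\OPT$. Its provisional outcome consists of at most $MR$ lots, so Step 3 also runs within the stated time.
\end{proof}

\section{Binary and three-state channel conditions}\label{sec:hard}

We now show that Theorem \ref{thm:main} can be made neither exact nor fully polynomial, unless P${}={}$NP. In this section $c=0$, bandwidth is unlimited and $M=K$. All buyers of a type may then be given the same contract, which we write as a quantity and a payment $(x,t)$. We use positive rational weights in place of the $n_i$, since denominators can be cleared.

\begin{theorem}\label{thm:binary}
Computing $\OPT$ is NP-hard for binary channels.
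\end{theorem}
\begin{proof}
Any valuation $b\min(x,d)$ with $0<b<1$ arises from $q=d$ and $\epsilon=(1-b)d$. The slopes below are at most $4$, so dividing all of them by $5$ gives a valid instance.

We reduce from Subset Sum \cite{GJ}. Let $a_1,\dots,a_n>0$ be scaled to sum to $1/2$, with target $A\in(0,1/2]$. Put
\[
\alpha_i=1+2\sum_{j<i}a_j,\qquad \gamma_i=\alpha_i+a_i,\qquad \Lambda=A+\sum_{i=1}^n\alpha_i .
\]
Then $1\le\alpha_1<\gamma_1<\alpha_2<\dots<\gamma_n\le2$ and $n\le\Lambda\le2n$. The types $(b,d)$ are
\[
\mathsf L_i=(\alpha_i,i),\quad \mathsf H_i=(\gamma_i,i),\quad \mathsf G_i=(2\alpha_i,i-\tfrac12)\quad(1\le i\le n),\qquad \mathsf Z=(\Lambda/(2n),2n).
\]
We may assume that each type $I$ receives $x_I\le d_I$. Cutting its quantity to $d_I$ preserves its utility and makes its contract no more attractive to others.

Let $\mathsf H_0$ stand for buying nothing. For $(I,I')$ equal to $(\mathsf L_i,\mathsf H_{i-1})$, $(\mathsf H_i,\mathsf L_i)$ or $(\mathsf G_i,\mathsf H_{i-1})$, the optimality of $I$'s choice gives
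\begin{equation}\label{eq:ic}
(t_I-t_{I'})/b_I\le x_I-x_{I'}.
\end{equation}
Multiply by $4^{-i}$ and sum. The left side becomes $\sum_{I\ne\mathsf Z}\omega_It_I$, and the ordering of the slopes makes every $\omega_I$ positive. The right side becomes $\sum_i4^{-i}(x_{\mathsf H_i}+x_{\mathsf G_i}-2x_{\mathsf H_{i-1}})$, in which every $x_{\mathsf H_i}$ and $x_{\mathsf G_i}$ with $i\ge1$ has a positive coefficient. It is therefore at most $R_0=\frac32\sum_i4^{-i}$, with equality only if $x_{\mathsf H_i}=i$ and $x_{\mathsf G_i}=i-\frac12$ for all $i$.

Next, $t_{\mathsf H_n}+2t_{\mathsf Z}\le3\Lambda$, with equality only if $t_{\mathsf H_n}=\Lambda$. Indeed, if $x_{\mathsf Z}\ge n$ then $t_{\mathsf H_n}\le t_{\mathsf Z}\le\Lambda$. Otherwise $t_{\mathsf Z}<\Lambda/2$ and $t_{\mathsf H_n}\le2n\le2\Lambda$.

Give each $I\ne\mathsf Z$ weight $\omega_I$, add $1$ to the weight of $\mathsf H_n$, and give $\mathsf Z$ weight $2$. Then $\OPT\le R_0+3\Lambda$. We claim that equality holds exactly when some subset sums to $A$.

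Suppose equality holds. Then all of (\ref{eq:ic}) are tight. Let $y_i=x_{\mathsf L_i}-(i-1)\le1$. If $y_i<0$, then $i>1$ and $\mathsf H_{i-1}$ prefers the contract of $\mathsf L_i$, because $\gamma_{i-1}<\alpha_i$. If $0<y_i<1$, then $\mathsf G_i$ gains $2\alpha_i\min(y_i,\frac12)-\alpha_iy_i>0$ by taking that contract. So $y_i\in\{0,1\}$. Tightness gives $\Lambda=t_{\mathsf H_n}=\sum_i(\alpha_i+a_i(1-y_i))$, so $\sum_i a_i(1-y_i)=A$.

Conversely, given such a vector $y$, let $P_i=\sum_{j\le i}(\alpha_j+a_j(1-y_j))$. Give $(i,P_i)$ to $\mathsf H_i$, $(i-\frac12,P_{i-1}+\alpha_i)$ to $\mathsf G_i$, and $(2n,\Lambda)$ to $\mathsf Z$. Give $\mathsf L_i$ the contract of $\mathsf H_{i-1+y_i}$.

Payments are nondecreasing in quantity and every $d_I$ is offered, so no type gains by going beyond its $d_I$. The points $(i,P_i)$ form a convex chain whose $i$-th slope is $\alpha_i$ or $\gamma_i$, and the contracts of the $\mathsf G_i$ lie on or above it. Hence the choices of $\mathsf L_i$ and $\mathsf H_i$ are optimal. The best smaller contract for $\mathsf G_i$ is $(i-1,P_{i-1})$, which ties with its own. No contract gives $\mathsf Z$ positive utility. All the inequalities above are tight, so the profit is $R_0+3\Lambda$.
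\end{proof}

\begin{theorem}\label{thm:three}
Suppose every channel takes values in $\{0,\frac12,1\}$. Unless P${}={}$NP, no algorithm finds an outcome of profit at least $(1-\eta)\OPT$ in time polynomial in $S$ and $1/\eta$.
\end{theorem}

The proof is in the Appendix. Like the hardness proof in \cite{CRTT}, it starts from Max-Cut. Here the valuations must also be concave and arise from a channel, and the seller may offer any real quantity.

\section{Discussion}\label{sec:discussion}

\paragraph{Knowing only the type distribution}
Suppose a buyer has type $i$ with probability $r_i>0$, the expected quantity sold must be at most $X_0>0$, and the seller may break ties at random. Theorem \ref{thm:main} gives an EPTAS for this problem too.

Let $V$ be its optimal value and $\mu=\min(\min_ir_i,X_0/\bar x)$. As in (\ref{eq:single}), $V\ge\mu W$. Choose a common denominator $N\ge KM/(\eta\mu)$ of the $r_i$, and set $n_i=Nr_i$ and $X=NX_0$. Every feasible outcome of this instance gives a solution with $1/N$ of its profit. Conversely, scale an optimal solution by $N$, round the numbers of sales down, and drop the nonpositive margins. This is a one-band provisional outcome of revenue at least $NV-KMW\ge(1-\eta)NV$. By Lemma \ref{lem:repair}, $\OPT\ge(1-7\eta)NV$.

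\paragraph{Selling whole channels}
If quantities must come from an explicit finite list, take that list as $\mathcal G$, define $W$ over it, and omit the rounding in Lemma \ref{lem:grid}. The rest of the proof is unchanged. Nondecreasing valuations are single-peaked. So for explicitly listed buyers and valuations, $c=0$ and $M=N$ give an EPTAS for envy-free bundle pricing of a limited number of identical units, whenever the valuations are nondecreasing.

\paragraph{Limitations}
The dependence on $\eta$ is far too large for direct use, and we have not tried to minimize it. The benchmark is the best set of deterministic contracts, so the theorem makes no comparison with lotteries or auctions. The algorithm is polynomial in the number of types, and does not directly treat a continuum of them.

\section{Conclusion}

We gave an efficient approximation scheme for spectrum contract design with finitely many buyer types, arbitrary finite-state channels, and hard limits on bandwidth and on the number of contracts, when the seller resolves ties. It needs no relation between the types, only that each net valuation be piecewise linear and single-peaked. Exact optimization is NP-hard for binary channels, and three-state channels exclude a fully polynomial scheme unless P${}={}$NP.

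\appendix

\begin{proof}[Proof of Theorem \ref{thm:three}]
\emph{Available valuations.} Consider a valuation with slope $a$ on $[0,d]$, slope $b$ on $[d,d']$, and slope $0$ afterwards, where $0<b<a\le\frac14$ and $d'\le2d$. Put $\lambda=(1-a)/(1-b)$. Let $B$ equal $0,\frac12,1$ with probabilities $(1-2b)\lambda$, $2b\lambda$ and $1-\lambda$. Let $\epsilon=(1-a)d$ and $q=\epsilon+v(d')$. Lemma \ref{lem:value} gives the valuation
\[
\min\{v(d'),\ ax,\ bx+(a-b)d,\ ad+bd/(1-2b)\}.
\]
The last term is at least $v(d')$, so this is the required function. A valuation with only one positive slope comes from a binary channel.

\emph{Construction.} We reduce from unweighted Max-Cut \cite{GJ}. Label the vertices $2,4,\dots,n$, let $\mathcal E$ be the edge set, and write edges as $(j,k)$ with $j<k$. Put
\[
\gamma=\frac1{64n},\qquad x_0=0,\quad x_k=n+k\ \ (1\le k\le n),\qquad T_k=\frac{x_k}4-\gamma x_k^2 .
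\]
Let $T$ be the concave polygon through the points $(x_k,T_k)$. For $j<l<k$, the point of index $l$ lies at least $\gamma$ above the chord joining those of indices $j$ and $k$.

Let $\sigma=n^{-C}$ for a sufficiently large constant $C$. We write $o(1)$ for a quantity of absolute value at most $\sigma n^{O(1)}$, where the exponent does not depend on $C$.

Let $H=2n$. For a vertex $k$, let $H_k$ be $H$ plus its number of lower neighbors, minus its number of higher neighbors. For odd $k$, let $H_k=H$. Then $H_k$ is positive and at least twice the degree of $k$.

Each valuation below is linear between the origin and its listed points, and constant after the last point. Points of index $0$ are omitted.
\begin{itemize}
\item \emph{Anchor} $k$, for $1\le k\le n$, passes through $(x_{k-1},T_{k-1}-\sigma)$ and $(x_k,T_k)$. Its weight is $H_k/\sigma$. Call this valuation $v_k$.
\item \emph{Test} $(j,k)$ passes through $(x_j,T_j)$ and $(x_k,T_k-\sigma)$. Each edge has a test of weight $2/(T_k-T_j)$. Each vertex $k$ has a test $(0,k)$ of weight $H/T_k$.
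\end{itemize}
All these valuations are available, and their positive slopes lie in $[\frac18,\frac14]$.

The \emph{deficit} of anchor $k$ or test $(j,k)$ is $T_k$ minus its payment, and is nonnegative. The profit is a known constant of size $n^{O(C)}$ minus the weighted total deficit $\Delta$.

For a $0/1$ vector $z$ on the vertices, extended by zero to the other indices, define
\[
\Psi(z)=\sum_{\text{vertices }k}\big(H_kz_k+H(1-z_k)\big)+2\sum_{(j,k)\in\mathcal E}\mathbf 1[z_k-z_j\ne1].
\]
Apart from the constant $nH/2$, each edge contributes $z_k-z_j+2\cdot\mathbf 1[z_k-z_j\ne1]$. This is $1$ if the edge is cut and $2$ otherwise. Hence $\Psi(z)=nH/2+2|\mathcal E|-\mathrm{cut}(z)$.

We show that $\min\Delta=\min\Psi+o(1)$. An approximation with inverse-polynomial $\eta$ then determines the maximum cut, which proves the theorem.

\emph{Upper bound.} Offer the contracts $(x_k,T_k-\sigma z_k)$. Anchor $k$ gets utility $\sigma z_k$ from contract $k$, at most $0$ from contract $k-1$, and negative utility from the others. Test $(j,k)$ gets $\sigma z_j$ from contract $j$, where contract $0$ means no purchase. It gets $\sigma(z_k-1)$ from contract $k$, and negative utility from the others. So it can be given contract $k$ when $z_k-z_j=1$, and contract $j$ otherwise. This yields $\Delta=\Psi(z)+o(1)$.

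\emph{Lower bound.} Take an optimal outcome. Let anchor $k$ have utility $\sigma U_k$ and deficit $\sigma D_k$, and put $U_0=D_0=0$. By the upper bound, $0\le U_k\le D_k\le n^{O(1)}$. Since $v_k\ge T-\sigma$ on $[x_{k-1},x_k]$, every contract $(x,t)$ with $x\le x_n$ has $t\ge T(x)-o(1)$.

Say that test $(j,k)$, with valuation $v$, \emph{passes} if it buys a quantity greater than $x_{k-1}$. Note that $k\ge j+2$.

On $[x_j,x_{k-1}]$, the function $T-v$ is concave, zero at $x_j$, and at least $\gamma$ at $x_{k-1}$. A purchase in this interval therefore has $x=x_j+o(1)$. So a failing test pays at most $T_j+o(1)$. It contributes at least $H-o(1)$ to $\Delta$ if $j=0$, and at least $2-o(1)$ otherwise.

Suppose the test passes. Since $v\le v_k-\sigma$ from $x_{k-1}$ on, its utility is at most $\sigma(U_k-1)$. The bounds on the slopes give $T_j-v(x)\le2(T_j-v_j(x))$ for all $x$. At the contract of anchor $j$ we have $T_j-v_j(x)=\sigma(D_j-U_j)$, so that contract gives the test utility at least $\sigma(2U_j-D_j)$. Hence
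\begin{equation}\label{eq:pass}
U_k\ge1+2U_j-D_j ,
\end{equation}
and this also holds for $j=0$.

Let $z_k=1$ if test $(0,k)$ passes, and $z_k=0$ otherwise. By (\ref{eq:pass}), $z_k\le U_k\le D_k$, so $e_k=D_k-z_k\ge0$. If the test of an edge $(j,k)$ passes, (\ref{eq:pass}) gives $z_k+e_k\ge1+z_j-e_j$. Thus for every edge
\[
\mathbf 1[\text{test }(j,k)\text{ fails}]+e_j+e_k\ \ge\ \mathbf 1[z_k-z_j\ne1].
\]
The anchors of the vertices contribute $\sum_kH_k(z_k+e_k)$ to $\Delta$, and $H_k$ is at least twice the degree of $k$. Adding the contributions of the failing tests gives $\Delta\ge\Psi(z)-o(1)$.
\end{proof}

\end{document}
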